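# Fair Bilateral Trade, Market by Market: Instance-Wise Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachoc, Colomboni and Kaufmann showed that learning a fair price from threshold feedback takes $\widetilde\Theta(\varepsilon^{-2})$ rounds and $\widetilde\Theta(T^{2/3})$ regret in the worst case, for every Hölder mean $M_\lambda$ between Rawls and Nash. We determine how far these rates can be improved on a given market. Let $D(\eta)$ be the diameter of the set of $\eta$-optimal prices. On every market where trade is beneficial and each trader sometimes refuses each optimal price, any PAC algorithm needs order $\sup_{\eta\ge\varepsilon}M_\lambda(D(\eta),1)^2/\eta^2$ rounds. Around every market with densities bounded below, any policy has regret of order at least $\sup_\eta\min\{D(\eta)^2/\eta^2,T\eta\}$. Algorithms that know nothing about the market match both bounds up to polylogarithmic factors and instance-dependent constants. At a nondegenerate optimum, the sample complexity is $\varepsilon^{-1}$ for each fixed $\lambda<0$ but $\varepsilon^{-3/2}$ for Nash fairness, while the regret is $\sqrt T$ for the whole family.

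**Keywords:** bilateral trade, fairness, instance optimality, lower bounds, pure exploration, regret minimization

## 1 Introduction

A platform that posts prices to successive seller–buyer pairs may care about how the surplus is shared. Bachoc, Colomboni and Kaufmann [1] derived from three axioms a family of objectives for this purpose: the Hölder means of order $\lambda\le0$ of the two traders' gains. They proved that the minimax rates are $\varepsilon^{-2}$ and $T^{2/3}$, up to logarithms, whatever the value of $\lambda$.

Their hard markets have two distant prices that are almost tied. This leaves open how much faster one can learn in other markets, and whether the fairness level matters there. We answer both questions. The fairness level matters for pure exploration, where the Hölder mean itself appears in the optimal rate. It does not matter for regret.

### 1.1 Problem Formulation

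**Interaction protocol.** An *instance* $\nu$ is a pair of laws on $[0,1]$. In round $t$, a seller valuation $S_t$ and a buyer valuation $B_t$ are drawn from these laws, independently of each other and of the past. The learner posts $P_t\in[0,1]$ and sees only $Y_t=\mathbb I\{S_t\le P_t\}$ and $Z_t=\mathbb I\{P_t\le B_t\}$. Write $F(v)=\mathbb P[S\le v]$ and $F^\circ(w)=\mathbb P[B\ge w]$.

**Fair-gain objectives.** Fix $\lambda\in[-\infty,0]$ and let $M(x,y)=M_\lambda(x,y)=((x^\lambda+y^\lambda)/2)^{1/\lambda}$, with $M=0$ when $xy=0$. The endpoints are $M_0=\sqrt{xy}$ (Nash) and $M_{-\infty}=\min(x,y)$ (Rawls). For real $p$, set
$$g(p,s,b)=M\big((p-s)_+,(b-p)_+\big),\qquad G(p)=\mathbb E\,g(p,S,B),\qquad \Delta(p)=G^\star-G(p),$$
where $G^\star=\max G$. The *reflection* $(S,B,p)\mapsto(1-B,1-S,1-p)$ preserves rewards and exchanges the two feedback bits.

**Learning objectives.** An algorithm is $(\varepsilon,\delta)$-PAC if, on every instance, it stops at an almost surely finite time $\tau$ and outputs $\hat p$ with $\mathbb P[\Delta(\hat p)\le\varepsilon]\ge1-\delta$. The regret of a policy is $R^\nu(T)=\mathbb E_\nu\sum_{t\le T}\Delta(P_t)$.

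**Complexity of an instance.** Let $\omega(h)=M_\lambda(h,1)$ and $D(\eta)=\operatorname{diam}\{p\in[0,1]:\Delta(p)\le\eta\}$. Define
$$\mathcal N_\nu(\varepsilon)=\sup_{\eta\ge\varepsilon}\frac{\omega(D(\eta))^2}{\eta^2},\qquad \mathcal R_\nu(T)=\sup_{\eta>0}\min\Big\{\frac{D(\eta)^2}{\eta^2},\,T\eta\Big\}.$$
Always $\mathcal N_\nu(\varepsilon)\le\varepsilon^{-2}$ and $\mathcal R_\nu(T)\le T^{2/3}$.

**Valuation classes.** Our upper bounds hold for all instances. The lower bounds use the following conditions, with $\sigma\in(0,1]$.

- An instance is *$\sigma$-contested* if $G^\star\ge\sigma$ and every $p$ with $\Delta(p)\le\sigma/2$ has $\mathbb P[S>p]\ge\sigma$ and $\mathbb P[B<p]\ge\sigma$. By compactness and lower semicontinuity, such a $\sigma$ exists whenever $G^\star>0$ and each trader refuses each optimal price with positive probability.
- It is *$\sigma$-spread* if both laws dominate $\sigma$ times Lebesgue measure on $[0,1]$. Atoms are allowed.
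- It is *regular* if it is spread and $D(\eta)\asymp\sqrt\eta$ on $(0,1]$.

Spread instances are contested, and uniform valuations are regular for every $\lambda$ (Appendix A.4).

### 1.2 Our Contributions

The notation $\widetilde O$ hides universal constants and polylogarithmic factors in the inverse accuracy or the horizon. It hides no dependence on $\lambda$ or $\nu$.

- *Instance-Optimal Sample Complexity.* On each contested instance, every PAC algorithm needs order $\mathcal N_\nu(\varepsilon)\ln(1/\delta)$ rounds (Theorem 5). One algorithm attains this on all instances, up to logarithms (Theorem 4).
- *Locally Minimax Regret.* Regret of order $\mathcal R_\nu(T)$ is unavoidable near each spread instance (Theorem 8). One policy attains it up to logarithms and keeps the worst-case rate $\widetilde O(T^{2/3})$ (Theorem 7).
- *Necessity of Adaptive Prices.* Near each regular instance, the exploration procedure of [1] loses a factor $\varepsilon^{-1/2}$, whatever estimator follows it (Theorem 9).

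Up to logarithms, the rates compare as follows.

| | Worst case [1] | Regular, fixed $\lambda<0$ | Regular, $\lambda=0$ |
|---|---|---|---|
| Sample complexity | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ |
| Rounds needed locally by the exploration of [1] | $\varepsilon^{-2}$ | at least $\varepsilon^{-3/2}$ | $\varepsilon^{-2}$ |
| Locally minimax regret | $T^{2/3}$ | $\sqrt T$ | $\sqrt T$ |

More generally, suppose $D(\eta)\asymp\eta^{1/k}$ with $k\ge1$. Then $\mathcal N_\nu$ has order $\varepsilon^{-2+2/k}$ for fixed $\lambda<0$ and $\varepsilon^{-2+1/k}$ for $\lambda=0$, while $\mathcal R_\nu\asymp T^{(2k-2)/(3k-2)}$.

### 1.3 Techniques and Challenges

Suppose the surviving prices lie in a window of width $h$. Estimating their values to accuracy $\eta$ costs $\eta^{-2}$ rounds however small $h$ is, so we must estimate differences. For the Rawlsian objective, $G'$ is a difference of probabilities of the form $\mathbb P[0<X<X']$, where $X$ and $X'$ are the traders' gains. We observe neither gain, and their laws may be singular. We simulate the comparison by a noisy binary search. Its running time has tail of order $m^{-1/2}$, which is just light enough for a random cutoff to give polylogarithmic variance and cost. A mixture identity extends this to every $\lambda$.

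Near Nash fairness, a seller atom of mass $\theta$ inside the window changes the differences by about $\theta\sqrt h$. This forces $h/\eta^2$ rounds. Regret $h^2/\eta^2$ is then possible only if a typical round costs $O(h)$, although $G$ is merely $\frac12$-Hölder. We prove that a Cauchy perturbation of scale $h$ always costs $O(h)$. The same inequality shows that valuations cannot accumulate near an optimal price, and this controls the variance of an estimator based on Cauchy prices.

### 1.4 Related Work

Regret minimization in bilateral trade originates in [2]. The Rawlsian objective was introduced in [3], with regret $\widetilde\Theta(T^{2/3})$ for independent valuations and $\Theta(\ln T)$ for deterministic ones. The closest work is [1], whose model and kernel identity we use.

The sequel [4] treats $\lambda\in(0,1]$ and shows that bounded densities do not improve the minimax rate $T^{2/3}$, even at $\lambda=0$. It already combines elimination with a double-sum estimator that posts many cheap prices and few expensive ones. Proposition 6 follows that principle, with a different sampling law and analysis. The guarantees in [1, 4] are worst-case, and we know of no earlier instance-wise characterization for this model.

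In one-sided pricing, where rewards are observed, a nondegenerate optimum gives regret $\widetilde\Theta(\sqrt T)$ [5]. We take the local minimax viewpoint, and the idea of tilting the objective, from [6], which assumes convexity and a gradient oracle. We also use elimination based on differences [7, 8], change of measure [9], noisy bisection with sequential tests [10, 11], and randomized truncation [12].

## 2 The Mixture and Smoothing Lemmas

The first lemma writes each score as an average of weighted Rawlsian scores. It is an explicit case of the classical representation of concave functions by minima of linear ones.

**Lemma 1 (Mixture Lemma).** *Let $\rho\in(0,1]$ have distribution function $\omega(r)^{1-\lambda}$, with $\rho=1$ if $\lambda=-\infty$. Then $\mathbb E\min(t/\rho,1)=2\omega(t)-t$ for $t\in[0,1]$, and*
$$M(x,y)=\tfrac12\,\mathbb E\big[\min(x/\rho,y)+\min(x,y/\rho)\big]\qquad(x,y\ge0).$$

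The second lemma explains why the regret does not depend on the fairness level.

**Lemma 2 (Cauchy Smoothing Lemma).** *Let $\lambda\in[-1,0]$ and let $\xi$ be a standard Cauchy variable. For all $p,s,b\in[0,1]$ and $r>0$,*
$$\mathbb E\,g(p+r\xi,s,b)\ge g(p,s,b)-2r.\tag{1}$$
*Moreover, there is a universal $C$ such that, for every instance and $r\in(0,1]$,*
$$G(p)\,\omega(r)\,\mathbb P\big[|S-p|\le2r\big]\le C\,(r+\Delta(p)).\tag{2}$$
*The same holds with $B$ in place of $S$.*

Both lemmas are proved in Appendix A.

## 3 An Adaptive Exploration Procedure

### 3.1 Estimators

A *probe of accuracy $\alpha$* on an interval $W\subseteq[0,1]$ is a procedure that posts prices and then, for all $p,q\in W$, estimates $G(p)-G(q)$ with mean squared error at most $\alpha^2$. We always take $\alpha\le1/2$.

**Proposition 3 (A Probe with Few Rounds).** *On an interval of length $h$, there is a probe of accuracy $\alpha$ that uses $\widetilde O(1+\omega(h)^2/\alpha^2)$ rounds in expectation, on every instance.*

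**Proof Sketch.** Split the mixture at $\rho=h/4$. For larger $\rho$, estimate the derivative at a random point by a simulated comparison. For smaller $\rho$, only seller thresholds near the interval matter, and uniform sampling suffices. See Appendix B. ∎

### 3.2 PAC Guarantees

> **Algorithm 1 (Elimination).** Input: $\varepsilon$ and a number of repetitions $k$.
>
> Let $\Gamma$ be the grid of mesh $1/\lceil16/\varepsilon^2\rceil$ in $[0,1]$. Start with $\mathcal A=\Gamma$ and $\eta=1$. One *phase* is as follows.
> 1. Let $W=[a,a+h]$ be the convex hull of $\mathcal A$.
> 2. Run $k$ independent probes of accuracy $\eta/32$ on $W$. For $p\in\mathcal A$, let $\hat d(p)$ be the median estimate of $G(p)-G(a)$.
> 3. Keep the prices with $\hat d(p)\ge\max_{\mathcal A}\hat d-\eta/8$, and halve $\eta$.

For pure exploration, use Proposition 3, run phases while $\eta>\varepsilon$, and output any surviving price.

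**Theorem 4 (Instance-Wise PAC Guarantee).** *Let $\varepsilon,\delta\in(0,1/2)$. For a suitable $k=O(\ln(1/(\varepsilon\delta)))$, this algorithm is $(\varepsilon,\delta)$-PAC, and on every instance*
$$\mathbb E_\nu[\tau]=\widetilde O\big((1+\mathcal N_\nu(\varepsilon))\ln(1/\delta)\big).$$

**Proof Sketch.** Surviving prices are $\eta$-optimal, so $h\le D(\eta)$. See Appendix D. ∎

### 3.3 PAC Lower Bound

**Theorem 5 (Instance-Wise PAC Lower Bound).** *Let $\nu$ be $\sigma$-contested, let $\delta<1/4$, and suppose $\mathcal N_\nu(\varepsilon)>576\,\sigma^{-4}$. Every $(\varepsilon,\delta)$-PAC algorithm satisfies*
$$\mathbb E_\nu[\tau]\ge\frac{\sigma^4}{1152}\,\mathcal N_\nu(\varepsilon)\ln\frac1{4\delta}.$$

**Proof Sketch.** Move a mass of order $\eta/\omega(D(\eta))$ of refusing sellers to the midpoint of the $\eta$-optimal set. Every price to its left then becomes a wrong answer. See Appendix E.1. ∎

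**Remark (The Easiest Markets).** For Rawlsian fairness, a finitely supported instance with a unique optimum has $D(\eta)=O(\eta)$, since $G$ is piecewise linear. Polylogarithmically many rounds then suffice.

For Nash fairness, *every* contested instance needs $\Omega(1/\varepsilon)$ rounds. Indeed, (1) gives $\mathbb E\,\Delta(p^\star+r\xi)\le2r$ at an optimum $p^\star$, and $\mathbb P[|\xi|\ge1]=1/2$. So some point at distance at least $r$ from $p^\star$ has gap at most $4r$. For $\varepsilon<G^\star$ this gives $D(\varepsilon)\ge\varepsilon/4$, and hence $\mathcal N_\nu(\varepsilon)\ge1/(4\varepsilon)$.

## 4 Regret Guarantees

Charging one unit of regret per exploration round would give $T^{3/5}$ on regular Nash instances. The next probe is cheaper.

**Proposition 6 (A Probe with Small Regret).** *Let $\lambda\in[-1,0]$, $\alpha\le h\le1$ and $\gamma>0$. Let $W$ have length at most $h$ and left endpoint $a$ with $\Delta(a)\le h$. Suppose some $p_0\in W$ has $\Delta(p_0)\le h$ and $G(p_0)\ge\gamma$. Then a probe of accuracy $\alpha$ on $W$, depending only on $(\lambda,W,h,\gamma,\alpha)$, has expected regret $\widetilde O(h^2/(\gamma\alpha)^2)$.*

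**Proof Sketch.** Post $\widetilde O(h/(\gamma\alpha)^2)$ prices distributed as $a+h\xi$. Inequality (1) bounds their cost, and (2) bounds the variance of the resulting double sum. See Appendix C. ∎

**Theorem 7 (Instance-Wise Regret Upper Bound).** *There is a policy, depending only on $\lambda$ and $T\ge2$, such that on every instance*
$$R^\nu(T)=\widetilde O\Big(\min\Big\{T^{2/3},\ \frac{1+\mathcal R_\nu(T)}{(G^\star)^2}\Big\}\Big).$$
*For $\lambda\le-1$, the factor $(G^\star)^{-2}$ can be omitted.*

**Proof Sketch.** Run Algorithm 1 with the cheaper probe, and commit once a phase would cost more than $T\eta$. See Appendix D. ∎

On any single instance, some constant policy has zero regret. A lower bound must therefore also involve nearby instances.

**Theorem 8 (Local Regret Lower Bound).** *For each $\sigma$ there is $C_\sigma$, independent of $\lambda$, with the following property. Let $\nu$ be $\sigma$-spread and let $\eta>0$ satisfy $D(\eta)\ge C_\sigma\eta$. There are instances $\nu_+$ and $\nu_-$, within total variation distance $C_\sigma\eta/D(\eta)$ of $\nu$, such that every policy satisfies*
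$$R^\nu(T)\ge\frac{D(\eta)^2}{C_\sigma\eta^2}\qquad\text{or}\qquad\max_\pm R^{\nu_\pm}(T)\ge\frac{T\eta}8.$$
*In particular, if $\mathcal R_\nu(T)\ge2C_\sigma^2$, every policy has regret $\Omega_\sigma(\mathcal R_\nu(T))$ on some instance within distance $O_\sigma(\mathcal R_\nu(T)^{-1/2})$ of $\nu$.*

**Proof Sketch.** Raising a few very low seller valuations and very high buyer valuations tilts $G$ to the right. Only extreme prices reveal the change, and each costs a constant. See Appendix E.2. ∎

## 5 Dropping Adaptivity

The exploration procedure of [1] posts, in round $t\le n$, a uniform price in $[(t-1)/n,t/n]$.

**Theorem 9 (Lower Bound for Uniform Exploration).** *Let $\nu$ be regular and $\varepsilon$ small enough. There are instances $\nu_\pm$ with $\mathcal N_{\nu_\pm}(\varepsilon)\le C\mathcal N_\nu(\varepsilon)$ such that the following holds. After $n\le\mathcal N_\nu(\varepsilon)/(C\sqrt\varepsilon)$ rounds of this exploration, every recommendation rule fails to be $\varepsilon$-optimal with probability at least $1/4$ on one of $\nu_\pm$. Here $C$ depends only on the regularity constants.*

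**Proof Sketch.** The perturbation of Theorem 5 can be confined to an interval of length $O(\sqrt\varepsilon)$. See Appendix E.3. ∎

## 6 Further Directions

We have not optimized the logarithms or the dependence on $\sigma$ and $G^\star$. Our lower bounds do not cover markets where one side always accepts the optimal price. The feedback there has low variance, and faster learning may be possible. We also fix $\lambda$ before exploring, so an instance-wise version of the uniform-in-fairness guarantee of [1] remains open.

## Appendix A. Structural Properties

### A.1 Basic Facts

The mean $M$ is symmetric, homogeneous, nondecreasing and concave. We use the following facts from [1, Lemma 2 and Appendix B]. First,
$$\min(x,y)\le M(x,y)\le\sqrt{xy},\qquad|G(p)-G(q)|\le\sqrt{|p-q|},$$
and $M(x,y)\le2^{-1/\lambda}\min(x,y)$ for $\lambda<0$. Second, for finite $\lambda$,
$$\partial_xM=\tfrac12(M/x)^{1-\lambda},\qquad H:=\partial_{xy}M=\tfrac{1-\lambda}4M^{1-2\lambda}(xy)^{\lambda-1},\qquad M(x,y)=\int_0^x\!\!\int_0^yH,$$
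$$G(p)=\int_0^p\!\!\int_p^1H(p-v,w-p)F(v)F^\circ(w)\,dw\,dv.\tag{3}$$

We need two more facts. On $(0,1]$,
$$\omega(h)/h\ \text{ is nonincreasing and }\ \omega(h)/\sqrt h\ \text{ is nondecreasing}.\tag{4}$$
The first ratio is $M(1,1/h)$. The second is $\cosh(\frac\lambda2\ln h)^{1/\lambda}$ for $-\infty<\lambda<0$, and the endpoint cases are immediate.

Next, $M(x,y)\ge\omega(x)\omega(y)$ on $[0,1]^2$. For $-\infty<\lambda<0$ and $xy>0$ this reduces to $(x^\lambda-1)(y^\lambda-1)\ge0$, and the other cases are immediate. Since $G(p)\le\mathbb E\,\omega((B-p)_+)$, we obtain
$$\mathbb E\,M(x,(B-p)_+)\ge\omega(x)G(p)\qquad(x,p\in[0,1]).\tag{5}$$

### A.2 Proof of Lemma 1

The Rawlsian case is trivial, so let $\lambda$ be finite. Euler's identity gives $\omega(r)-r\omega'(r)=\partial_yM(r,1)=\frac12\omega(r)^{1-\lambda}$. Hence $\rho$ has density $-2r\omega''(r)$. Since $\omega'(1)=1/2$,
$$\mathbb E\min(t/\rho,1)=2\big(\omega(t)-t\omega'(t)\big)-2t\int_t^1\omega''=2\omega(t)-t.$$
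For $0<x\le y$, this gives $\mathbb E\min(x/\rho,y)=2M(x,y)-x$, while $\min(x,y/\rho)=x$. Symmetry completes the proof. ∎

### A.3 Proof of Lemma 2

Inequality (1) is trivial if $s\ge b$. Otherwise, translate and rescale so that $s=-1$ and $b=1$.

*Step 1: Nash fairness.* The reward is $g_0(z)=\sqrt{(1-z^2)_+}$. With the principal square root,
$$\Psi(\zeta)=\operatorname{Re}\sqrt{1-\zeta^2}-\operatorname{Im}\zeta$$
is harmonic in the upper half-plane. The map $w\mapsto(\operatorname{Re}\sqrt w)^2=(|w|+\operatorname{Re}w)/2$ is 1-Lipschitz and equals $(\operatorname{Im}\zeta)^2$ at $w=-\zeta^2$. So $|\Psi|\le1$, and $\Psi$ extends continuously to the real line with values $g_0$. The Poisson formula gives
$$\mathbb E\,g_0(z+r\xi)=\Psi(z+ir)\ge\sqrt{(1-z^2+r^2)_+}-r\ge g_0(z)-r.$$

*Step 2: $\lambda=-k$ with $0<k\le1$.* At $z=\pm\tanh t$, $t>0$, the gains are $e^{\pm t}/\cosh t$. Thus $g_0=1/\cosh t$ and $g=g_0\cosh(kt)^{-1/k}$. This defines a continuous $\chi$ on $[0,1]$ with $\chi(0)=0$ and $g=\chi\circ g_0$ on $\mathbb R$. Differentiation gives
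$$\chi'(g_0)=\cosh(kt)^{-1/k}\Big(1+\frac{\tanh kt}{\tanh t}\Big)=\frac{\sinh((1+k)t)}{\sinh t\,\cosh(kt)^{1+1/k}}\in[0,2].$$
The logarithmic derivative of this expression in $t$ is
$$\cosh t\,\Big(\frac{1+k}{\sinh((1+k)t)\cosh(kt)}-\frac1{\sinh t}\Big).$$
It is nonpositive because $\sinh((1+k)t)\ge(1+k)\sinh t$. As $g_0$ decreases in $t$, the function $\chi$ is convex. It is also nondecreasing and 2-Lipschitz. Jensen's inequality and Step 1 give
$$\mathbb E\,g(z+r\xi)\ge\chi\big((g_0(z)-r)_+\big)\ge g(z)-2r.$$

*Step 3: proof of (2).* Return to the original coordinates, and set $t=3200r$ and $y=b-p$. Suppose $|s-p|\le2r$ and $y\ge4t$. With probability more than $1/10$ we have $\xi\in[1,2]$, and then the gains at $p+t\xi$ are at least $t/2$ and $y/2$. Hence $\mathbb E\,g(p+t\xi,s,b)\ge M(t,y)/20$. By (4),
$$g(p,s,b)\le M(2r,y)\le\sqrt{2r/t}\,M(t,y)=M(t,y)/40.$$
If instead $y<4t$, then $M(r,y_+)/40\le t$. Together with (1), this shows in all cases that
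$$\mathbb E\,g(p+t\xi,s,b)-g(p,s,b)\ge\tfrac1{40}\,\mathbb I\{|s-p|\le2r\}\,M(r,(b-p)_+)-3t.$$
Average over $(S,B)$. The left side becomes at most $\Delta(p)$, and independence and (5) give (2). Reflection gives the claim for $B$. ∎

### A.4 Spread and Uniform Instances

A $\sigma$-spread instance satisfies
$$G^\star\ge\sigma^2\int_0^{1/2}\!\!\int_0^{1/2}\min(x,y)\,dx\,dy=\sigma^2/24=:g_\sigma.\tag{6}$$
Since $G(p)\le\sqrt{p(1-p)}$, prices with gap at most $g_\sigma/2$ are at distance at least $g_\sigma^2/4$ from $0$ and $1$. The instance is therefore $(\sigma g_\sigma^2/4)$-contested.

For uniform valuations, $G(p)=\int_0^p\int_0^{1-p}M$ is symmetric about $1/2$. For $0<p\le1/2$ and $t=(1-p)/p$,
$$G'(p)=p(1-p)\int_0^1\big[M(1,tu)-M(1,u/t)\big]\,du.$$
The integrand lies in $[0,t^2-1]$. For $u\le1/t$ it is at least $u(t-1/t)/2$, because $\omega'\ge1/2$. Thus $G'\ge0$ on $(0,1/2]$ and $G'(p)\asymp1/2-p$ on $[1/4,1/2]$. So $\Delta(p)\asymp(p-1/2)^2$ with universal constants, and the instance is regular.

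## Appendix B. Proof of Proposition 3

### B.1 Simulating a Comparison

**Lemma 10.** *Let $X,X'$ be independent, with unknown laws on $\{0,\dots,2^L-1\}$. A query returns a fresh Bernoulli variable with mean $\mathbb P[X\le j]$ or $\mathbb P[X'\le j]$, for a chosen variable and threshold $j$. Let $f(x,x')\in[-1,1]$ depend only on $\mathbb I\{x=0\}$, $\mathbb I\{x'=0\}$ and $\operatorname{sign}(x-x')$. For an integer $m_0\ge1$, set*
$$\ell=\ln(4(L+1)m_0),\qquad Q=14(L+1)^{3/2}\sqrt\ell.$$
*There is an estimator of $\mathbb Ef(X,X')$ with bias at most $3Q/\sqrt{m_0}$ whose second moment and expected number of queries are both at most $2Q(1+\ln m_0)$.*

**Proof.** *Step 1: an exact search.* Draw independent uniform variables $U,U'$ and realize $X,X'$ as the corresponding quantiles. Thus $X\le j$ if and only if $U\le\mathbb P[X\le j]$.

First test both variables against $j=0$. Then, starting from the full range, maintain a dyadic block $I$ containing both, and test both against the last point $j_I$ of its left half. Stop when they separate or the block is a singleton. This determines $f(X,X')$ in at most $2(L+1)$ tests.

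Let $d$ be the smallest of the numbers $|U-\mathbb P[X\le j]|$ and $|U'-\mathbb P[X'\le j]|$ over the tested thresholds. A block $I$ is visited only if $X'\in I$, and this event is independent of $U$. Therefore
$$\mathbb P\big[I\text{ is visited and }|U-\mathbb P[X\le j_I]|\le t\big]\le2t\,\mathbb P[X'\in I].$$
These bounds sum to $2t$ over the blocks of one depth. Adding all depths, the initial test, and the symmetric terms gives $\mathbb P[d\le t]\le4(L+1)t$.

*Step 2: a noisy search.* Implement each test by repeated queries. Stop at the first $k$ for which the empirical mean differs from $U$ (or $U'$) by more than $\sqrt{\ell/k}$, and use the sign of the difference. Let $\tau_0\in\mathbb N\cup\{\infty\}$ be the total number of queries and $\tilde f$ the result.

Call the run *bad* if, in some test and for some $k\le m_0$, the empirical mean differs from its expectation by more than $\sqrt{\ell/k}$. By Hoeffding's inequality, this has probability at most $4(L+1)m_0e^{-2\ell}\le1/m_0$. Otherwise, during the first $m_0$ queries, the noisy search follows the exact one and each test takes at most $5\ell/d^2$ queries. Hence, for $1\le m\le m_0$,
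$$\mathbb P[\tau_0>m]\le\mathbb P\big[d^2<10(L+1)\ell/m\big]+1/m_0\le Q/\sqrt m.$$

*Step 3: a random cutoff.* Draw an independent integer $K\le m_0$ with $\mathbb P[K\ge m]=m^{-1/2}$ for $1\le m\le m_0$. Run the search for at most $K$ queries. Output $\sqrt{\tau_0}\,\tilde f$ if it finishes, and $0$ otherwise.

The mean is $\mathbb E[\tilde f\,\mathbb I\{\tau_0\le m_0\}]$, so the bias is at most $Q/\sqrt{m_0}+2/m_0$. The second moment is at most
$$\mathbb E\big[\sqrt{\tau_0}\,\mathbb I\{\tau_0\le m_0\}\big]\le\sum_{m\le m_0}\frac{\mathbb P[\tau_0\ge m]}{\sqrt m}\le2Q(1+\ln m_0).$$
The middle sum equals the expected number of queries $\mathbb E\min(\tau_0,K)$. ∎

### B.2 Construction of the Probe

Let $W=[a,a+h]$ with $h>0$; the case $h=0$ is trivial. Thresholds outside $[0,1]$ have known answers and need not be posted. By Lemma 1 and reflection, it suffices to estimate the differences of
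$$\mathbb E\min\big((p-S)_+/\rho,\,(B-p)_+\big)=A_1(p)+A_2(p),$$
where $\rho$ is independent of $(S,B)$, and $A_1$ and $A_2$ are the contributions of $\{\rho>h/4\}$ and $\{\rho\le h/4\}$.

For each part we construct an estimator with bias at most $\alpha/4$, second moment $\widetilde O(\omega(h)^2)$ and expected length $\widetilde O(1)$. Averaging $\widetilde O(1+\omega(h)^2/\alpha^2)$ independent copies then proves the proposition.

*The part $A_1$.* For fixed $r$ and $z$, put $X=(z-S)_+/r$ and $X'=(B-z)_+$. The map $z\mapsto\min(X,X')$ is continuous and piecewise linear, with almost-everywhere derivative $f_r(X,X')/r$, where
$$f_r(x,x')=\mathbb I\{0<x<x'\}-r\,\mathbb I\{0<x'<x\}.$$
Let $\mu=\mathbb E[\rho^{-1}\mathbb I\{\rho>h/4\}]$. Lemma 1 and (4) give $\mu h\le8\omega(h/4)\le4\omega(h)$. Draw $r$ from the law of $\rho$ reweighted by $\mathbb I\{r>h/4\}/(\mu r)$, and independently draw $z$ uniformly in $W$. For $q<p$ in $W$,
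$$A_1(p)-A_1(q)=\mathbb E\big[\mu h\,\mathbb I\{q<z\le p\}\,f_r(X,X')\big].\tag{7}$$

With $n=2^L-2$, round to $\bar X=\min(\lceil nX\rceil,n+1)$ and $\bar X'=\lceil nX'\rceil$. This changes $f_r$ by at most $1$, and only if $X,X'>0$ and $|X-X'|\le1/n$. For fixed $(S,B,r)$, such $z$ form a set of length at most $2r/n$. So rounding changes (7) by at most $2/n$.

For $j\le n$, we have $\mathbb P[\bar X\le j]=\mathbb P[S\ge z-rj/n]$ and $\mathbb P[\bar X'\le j]=\mathbb P[B\le z+j/n]$. Almost surely none of these thresholds is an atom. Each query can then be answered by posting the threshold and recording whether the relevant trader refuses.

Apply Lemma 10 conditionally on $(r,z)$, and substitute its output for $f_r$ in (7). The bias is at most $2/n+12Q/\sqrt{m_0}$. This is at most $\alpha/4$ for suitable $L$ and $\ln m_0$ of order $\ln(1/\alpha)$. The second moment is at most $32\,\omega(h)^2Q(1+\ln m_0)$.

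*The part $A_2$.* It vanishes for $\lambda=-\infty$. For finite $\lambda$, the density of $\rho$ is $\varphi(r)=(1-\lambda)\omega(r)^{-\lambda}\omega'(r)$. For $r\le h/4$ we have $\omega(r)\le1/2$, so (4) gives
$$\varphi(r)\le2\omega(r)/r\le2\omega(h)/\sqrt{hr}.$$
Now use the identity
$$\min\big((p-s)_+/r,(b-p)_+\big)=\int_0^1\mathbb I\{s\le p-ry\}\,\mathbb I\{b\ge p+y\}\,dy$$
and substitute $x=ry$. This yields
$$A_2(p)=\iint K(x,y)F(p-x)F^\circ(p+y)\,dx\,dy.$$
Here $K(x,y)=\varphi(x/y)/y\le2\omega(h)/\sqrt{hxy}$ on $\{0<x\le hy/4,\ y\le1\}$, and $K=0$ elsewhere.

Let $\beta=(\alpha/64)^2$, and let $K_\beta$ be the restriction of $K$ to $\{x\ge\beta h,\ y\ge\beta\}$. The removed part has integral at most $16\omega(h)\sqrt\beta\le\alpha/4$.

Draw $v$ uniformly in $[a-h,a+h]$ and $w$ uniformly in $[0,1]$. In two rounds, obtain the seller's bit $Y$ at $v$ and the buyer's bit $Z$ at $w$. For every $p\in W$, the variable $2hK_\beta(p-v,w-p)YZ$ is unbiased for the truncated integral. Its second moment is at most
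$$2h\iint K_\beta^2\le8\,\omega(h)^2\ln^2(1/\beta).$$
Taking the difference at $p$ and $q$ finishes the construction. ∎

## Appendix C. Proof of Proposition 6

In this appendix, $\lesssim$ hides universal constants. Set $\beta=\alpha^2/16$ and $\Lambda=\ln(1/\beta)$. Let $\tilde H=H$ when both arguments are at least $\beta$, and $\tilde H=0$ otherwise. Fix $q<p$ in $W$. Define
$$K(v,w)=\tilde H(p-v,w-p)-\tilde H(q-v,w-q)$$
on $[0,1]^2$, and $K=0$ elsewhere.

*The estimator.* Let $\kappa$ be the density of $a+h\xi$. Draw $v_1,\dots,v_N,w_1,\dots,w_N$ independently from $\kappa$, and post those that lie in $[0,1]$. With $Y_i$ the seller's bit at $v_i$ and $Z_j$ the buyer's bit at $w_j$, output
$$\frac1{N^2}\sum_{i,j}\frac{K(v_i,w_j)}{\kappa(v_i)\kappa(w_j)}Y_iZ_j.$$
By (3), the bias is at most $2\omega(\beta)\le\alpha/2$. By (1), each draw has expected regret at most $\Delta(a)+2h\le3h$.

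*Reduction of the variance bound.* We have
$$1/\kappa(v)\lesssim\pi_h(v):=\big(h+\operatorname{dist}(v,[q,p])\big)^2/h.$$
Write $K=K_1-K_2$, where
$$K_1(v,w)=\tilde H(p-v,w-p)-\tilde H(q-v,w-p).$$
Reflection exchanges the forms of $K_1$ and $K_2$ and preserves that of $\pi_h$, so it suffices to treat $K_1$. Terms of the double sum that share no index are independent. Its variance is therefore $\lesssim(V_1+V_2)/N+V_{12}/N^2$, where
$$V_1=\int\Big(\int K_1F^\circ\,dw\Big)^2\pi_h(v)\,dv,\qquad V_2=\int\Big(\int K_1F\,dv\Big)^2\pi_h(w)\,dw,$$
$$V_{12}=\iint K_1^2\,\pi_h(v)\pi_h(w)\,dv\,dw,$$
and all integrals are over $[0,1]$.

*The terms $V_1$ and $V_{12}$.* For $\lambda\in[-1,0]$,
$$H\le\frac{M}{2xy}\le\frac1{2\sqrt{xy}},\qquad|\partial_xH|\le\frac{2H}x.\tag{8}$$
The last bound holds because $x\,\partial_x\ln H=(1-2\lambda)\,x\,\partial_x\ln M+\lambda-1$ and $x\,\partial_x\ln M\in[0,1]$.

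Put $u(x)=x^{-1/2}$ for $x\ge\beta$, and $u(x)=0$ otherwise. By (8), $|K_1(v,w)|\le e(v)\,u(w-p)$, where
$$e(v)=\begin{cases}u(p-v)+u(q-v),&v\ge q-h,\\ h\,(q-v)^{-3/2},&v<q-h.\end{cases}$$
Direct integration gives
$$\int e\lesssim1,\qquad\int u\lesssim1,\qquad\int e^2\pi_h\lesssim h\Lambda,\qquad\int u(w-p)^2\pi_h(w)\,dw\lesssim\Lambda/h.$$
Hence $V_1\lesssim h\Lambda$ and $V_{12}\lesssim\Lambda^2$.

*The term $V_2$.* This is where near-optimality is needed. Let $y=w-p$. For $y\le h$, the inner integral is $\lesssim u(y)$, and $\pi_h(w)\le4h$ wherever $u(y)>0$. This range contributes $\lesssim h\Lambda$.

For $y>h$, the inner integral equals $\int_0^1\tilde H(x,y)\big(F(p-x)-F(q-x)\big)dx$. By (8), it lies between $0$ and $J/y$, where
$$J=\mathbb E\int_0^1\frac{\omega(x)}x\,\mathbb I\{q-S<x\le p-S\}\,dx.$$
Since $\pi_h(w)\le4y^2/h$, this range contributes $\lesssim J^2/h$.

The integral defining $J$ runs over an interval of length at most $h$. We bound it using (4).

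- If $|S-p_0|\le2h$, it is at most $\int_0^h\omega(x)x^{-1}dx\le2\omega(h)$.
- If $r<|S-p_0|\le2r$ with $r=2^jh$ and $j\ge1$, it involves only $x\ge r/2$, so it is at most $2h\,\omega(r)/r$.

Now apply (2) at $p_0$, where $\Delta(p_0)\le h$ and $G(p_0)\ge\gamma$:
$$J\le\sum_{j\ge0:\ r=2^jh\le1}\frac{2h\,\omega(r)}r\,\mathbb P\big[|S-p_0|\le2r\big]\lesssim\frac{h\Lambda}\gamma.$$

*Conclusion.* The variance is $\lesssim\Lambda^2\big(h/(\gamma^2N)+1/N^2\big)$. Since $h\ge\alpha$, it is at most $\alpha^2/2$ for $N=\lceil C\Lambda^2h/(\gamma\alpha)^2\rceil$, with $C$ universal. The expected regret is at most $6Nh$. ∎

## Appendix D. Proofs of the Upper Bounds

Let $\bar p$ be a best price in $\Gamma$. Hölder continuity gives $\Delta(\bar p)\le\varepsilon/4$.

A probe of accuracy $\alpha$ errs by more than $2\alpha$ with probability at most $1/4$. By Hoeffding's inequality, the median of $k$ probes does so with probability at most $e^{-k/8}$. Call this event a *failure*.

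Until a failure occurs, phases with $\eta\ge\varepsilon$ preserve the invariant
$$\bar p\in\mathcal A\qquad\text{and}\qquad\Delta(p)\le\eta\ \text{ for all }p\in\mathcal A.\tag{9}$$
Indeed, all errors are at most $\eta/16$, so $\bar p$ survives. Every survivor has $G(p)\ge G(\bar p)-\eta/4$, and hence $\Delta(p)\le\eta/2$. Note that (9) implies $h\le D(\eta)$.

**Proof of Theorem 4.** There are $O(\ln(1/\varepsilon))$ phases and $O(\varepsilon^{-2})$ prices. Choose $k$ so that the probability of any failure is at most $\delta\varepsilon^2$. Correctness follows from (9).

Given the past, a phase takes $k\,\widetilde O(1+\omega(h)^2/\eta^2)$ rounds in expectation. Before any failure, this is $k\,\widetilde O(1+\mathcal N_\nu(\varepsilon))$. After a failure, which has probability at most $\varepsilon^2$, it is $k\,\widetilde O(\varepsilon^{-2})$. Summing over the phases gives the bound. ∎

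**Proof of Theorem 7.** Take $\varepsilon=1/T$ and $k=O(\ln T)$, so that a first failure occurs with probability at most $1/T$. Failures add at most $1$ to the regret, so we bound the cost of the steps that start before any failure. Interrupting a step at time $T$ only lowers its cost.

*Choosing $\gamma$.* If $\lambda\le-1$, set $\gamma=0$. Otherwise, try $\gamma=1,\frac12,\frac14,\dots$ while $\gamma\ge T^{-1/3}$. For each value, use medians of the probe of Proposition 3 to estimate $G(p)=G(p)-G(0)$ on $\Gamma$ within $\gamma$. Stop as soon as some estimate is at least $2\gamma$. If this never happens, set $\gamma=0$.

For $\lambda>-1$, this search ensures
$$G(\bar p)\ge\gamma\qquad\text{and}\qquad G^\star\le7\max(\gamma,T^{-1/3}).\tag{10}$$
The second bound holds because each value $\gamma'$ that did not stop the search certifies $G(\bar p)\le3\gamma'$. The search therefore costs $\widetilde O(\min\{T^{2/3},(G^\star)^{-2}\})$.

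*The phases.* Before each phase of Algorithm 1, compute
$$c=\min\Big\{1+\frac{\omega(h)^2}{\eta^2},\ \frac1{\gamma^2}\Big(1+\frac{h^2}{\eta^2}\Big)\Big\},\qquad\text{with }1/0=\infty.$$
If $c>T\eta$, post a surviving price until the end. Otherwise run the phase, using Proposition 3 if the first term attains the minimum and Proposition 6 if not. In the latter case use the scale $\max(h,\eta)$. The hypotheses then hold with $p_0=\bar p$, by (9) and (10).

Since $c\ge1$, only phases with $\eta\ge1/T$ are run. Each of these $O(\ln T)$ phases, and also the final commitment, costs $\widetilde O(\min\{c,T\eta\})$.

As $c\le2/\eta^2$, this cost is $\widetilde O(T^{2/3})$. As $h\le D(\eta)$, we also have $\min\{1+h^2/\eta^2,T\eta\}\le1+\mathcal R_\nu(T)$. The instance-wise bound follows in each case:

- If $\lambda\le-1$, then $\omega(h)\le2h$.
- If $\gamma>0$, then $\gamma\ge G^\star/7$ by (10).
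- If $\lambda>-1$ and $\gamma=0$, then $T^{2/3}\le49(G^\star)^{-2}$ by (10). ∎

## Appendix E. Proofs of the Lower Bounds

A subscript $+$ marks quantities of an alternative instance $\nu_+$. Let $\mathrm{kl}$ be the Bernoulli relative entropy, and let
$$\iota(v)=\mathrm{kl}\big(F(v),F_+(v)\big)+\mathrm{kl}\big(F^\circ(v),F^\circ_+(v)\big).$$
We use the standard change-of-measure inequality ([9]; the stopped-history argument for a continuum of prices is in [1]). For an almost surely finite stopping time $\tau$ and an event $\mathcal E$ determined at $\tau$,
$$\mathbb E_\nu\sum_{t\le\tau}\iota(P_t)\ge\mathrm{kl}\big(\mathbb P_\nu[\mathcal E],\mathbb P_{\nu_+}[\mathcal E]\big).\tag{11}$$
We also use
$$\max\{2(x-y)^2,\ x\ln(1/y)-\ln2\}\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.$$

In each proof, $p<q$ are the extreme $\eta$-optimal prices of $\nu$, $h=q-p=D(\eta)$, and $m=(p+q)/2$. We construct $\nu_+$ to penalize prices at most $m$. The reflected construction $\nu_-$ penalizes prices at least $m$.

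### E.1 Proof of Theorem 5

Fix $\eta\ge\varepsilon$ with $\omega(h)/\eta\ge24/\sigma^2$, so that $\eta\le\sigma/2$. By reflection, assume $\mathbb P_\nu[\hat p\le m]\ge1/2$. Keep the buyer's law, and set
$$\theta=\frac{12\eta}{\sigma\omega(h)}\le\frac\sigma2,\qquad F_+(v)=F(v)+\theta\,\mathbb I\{v\ge m\}\min\Big\{1,\frac{1-F(v)}\sigma\Big\}.$$
This is a distribution function because $\theta\le\sigma$.

Since $1-F(q)\ge\sigma$, the only change to the seller's law on $[0,q]$ is an extra atom of mass $\theta$ at $m$. Thus $G_+(z)=G(z)\le G^\star$ for $z\le m$. By (5), (4) and $G(q)\ge\sigma/2$,
$$G_+(q)\ge G(q)+\theta\,\omega(h/2)\,G(q)\ge G^\star-\eta+\theta\,\omega(h)\sigma/4=G^\star+2\eta.\tag{12}$$
So no price $z\le m$ is $\varepsilon$-optimal for $\nu_+$, and $\mathbb P_{\nu_+}[\hat p\le m]\le\delta$.

For $v<m$ we have $\iota(v)=0$. For $v\ge m$,
$$F_+(v)\ge F(p)\ge G(p)\ge\frac\sigma2,\qquad1-F_+(v)\ge\frac{1-F(v)}2,$$
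$$(F_+(v)-F(v))^2\le\frac{\theta^2(1-F(v))}\sigma.$$
Hence $\iota\le4\theta^2/\sigma^2$ everywhere, and (11) gives
$$\mathbb E_\nu[\tau]\ge\frac{\sigma^2}{8\theta^2}\ln\frac1{4\delta}=\frac{\sigma^4}{1152}\,\frac{\omega(h)^2}{\eta^2}\ln\frac1{4\delta}.$$
Take the supremum over $\eta$. ∎

### E.2 Proof of Theorem 8

*The alternative.* With $g_\sigma$ from (6), set
$$d=\tfrac12(g_\sigma/8)^2,\qquad E=[0,2d]\cup[1-2d,1],\qquad\theta=\frac{16\eta}{\sigma dh}.$$
For $C_\sigma$ large, $\theta\le\sigma d/2$ and $\eta<g_\sigma/8$. Obtain $\nu_+$ by adding

- $\theta(\mathrm{Unif}[d,2d]-\mathrm{Unif}[0,d])$ to the seller's law, and
- $\theta(\mathrm{Unif}[1-d,1]-\mathrm{Unif}[1-2d,1-d])$ to the buyer's law.

Then $\nu_+$ is $(\sigma/2)$-spread and within distance $2\theta$ of $\nu$. Both instances have optimal value at least $g_\sigma/4$, while prices in $E$ earn at most $\sqrt{2d}=g_\sigma/8$. So prices in $E$ have gap at least $g_\sigma/8$ in both instances, and $p,q\notin E$.

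*The tilt.* We claim that
$$(G_+-G)(z')-(G_+-G)(z)\ge\frac{\theta\sigma d}4(z'-z)\qquad\text{for }2d<z<z'<1-2d.\tag{13}$$
Changing the seller's law alone adds to $G(z)$ the quantity
$$-\theta\,\mathbb E\int_U^{U+d}\partial_xM\big(z-v,(B-z)_+\big)\,dv,\qquad U\sim\mathrm{Unif}[0,d].$$
The derivative $\partial_xM(x,y)$ is a nondecreasing function of $y/x$. It vanishes at $y=0$ and is at least $1/2$ for $y>x$. (For Rawls it is $\mathbb I\{y>x\}$.) So the added quantity is nondecreasing in $z$, for each value of $B$.

The component $\sigma\cdot$Lebesgue of the buyer's law contributes $\sigma\int_0^{1-z}\partial_xM(z-v,y)\,dy$ to the expected integrand. Between $z$ and $z'\le1/2$, this drops by at least $\sigma(z'-z)/2$. Thus the added quantity has slope at least $\theta\sigma d/2$ on $(2d,1/2]$.

Changing the buyer's law next adds
$$\theta\,\mathbb E\int_V^{V+d}\partial_yM\big((z-S)_+,w-z\big)\,dw,\qquad V\sim\mathrm{Unif}[1-2d,1-d],$$
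where $S$ now has the new law, which dominates $(\sigma/2)\cdot$Lebesgue. By the same argument, this term is nondecreasing in $z$, with slope at least $\theta\sigma d/4$ on $[1/2,1-2d)$. This proves (13).

Consequently, for $2d<z\le m$,
$$G_+(q)-G_+(z)\ge-\eta+\theta\sigma dh/8=\eta.$$
Together with the bound on $E$, this shows that every price $z\le m$ has gap at least $\eta$ under $\nu_+$.

*The information.* Outside $E$ we have $\iota=0$. For $v\le2d$, only the seller's bit changes, and
$$(F_+(v)-F(v))^2\le\theta^2v/d,\qquad F_+(v)\ge\sigma v/2,\qquad1-F_+(v)\ge\sigma/4.$$
The other end is symmetric, so $\iota\le8\theta^2/(\sigma^2d)$ on $E$. Therefore
$$\mathbb E_\nu\sum_{t\le T}\iota(P_t)\le\frac{8\theta^2}{\sigma^2d}\cdot\frac{8R^\nu(T)}{g_\sigma}.$$
If $R^\nu(T)<h^2/(C_\sigma\eta^2)$ and $C_\sigma$ is large, this is at most $1/8$.

Let $\mathcal E$ be the event that at least half of the posted prices are at most $m$. By reflection, assume $\mathbb P_\nu[\mathcal E]\ge1/2$. Then (11) gives $\mathbb P_{\nu_+}[\mathcal E]\ge1/4$, so $R^{\nu_+}(T)\ge T\eta/8$.

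For the last assertion of the theorem, choose $\eta$ with $\min\{D(\eta)^2/\eta^2,T\eta\}\ge\mathcal R_\nu(T)/2$. ∎

### E.3 Proof of Theorem 9

Here implicit constants depend only on the regularity constants. Let $\nu$ be $\sigma_0$-spread and $\sigma$-contested, with $\sigma$ as in Appendix A.4. By (4), $\mathcal N_\nu(\varepsilon)\asymp\omega(\sqrt\varepsilon)^2/\varepsilon^2$.

Take $\eta=\varepsilon$, so that $h\asymp\sqrt\varepsilon$, and take $\theta$ as in Appendix E.1. Then $\theta^2\asymp1/\mathcal N_\nu(\varepsilon)$ and $\theta=O(\sqrt\varepsilon)$.

Set $F_+=F+\theta\phi$, where $\phi$ equals $1$ on $[m,q]$, decreases linearly to $0$ on $[q,q+\theta/\sigma_0]$, and vanishes elsewhere. For small $\varepsilon$, this is a distribution function because $\nu$ is $\sigma_0$-spread. The support $I$ of $\phi$ has length $O(\sqrt\varepsilon)$, and $F_+$ is bounded away from $0$ and $1$ on $I$. As in (12), no price $z\le m$ is $\varepsilon$-optimal for $\nu_+$.

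The exploration posts $n|I|$ prices in $I$ in expectation. So the left side of (11) is $O(n\theta^2\sqrt\varepsilon)$, which is at most $1/8$ when $C$ is large. If $\mathbb P_\nu[\hat p\le m]\ge1/2$, the rule therefore fails on $\nu_+$ with probability at least $1/4$. Otherwise the same holds on $\nu_-$.

It remains to check that $\nu_+$ is as easy as $\nu$. We moved a mass $\theta$ by a distance at most $|I|$. By concavity, $M(x+t,y)-M(x,y)\le M(t,y)\le\omega(t)$ for $y\le1$. Hence
$$\|G_+-G\|_\infty\le\theta\,\omega(|I|)=O(\varepsilon).$$
It follows that $D_+(\eta')\le D(\eta'+O(\varepsilon))=O(\sqrt{\eta'})$ for all $\eta'\ge\varepsilon$. Thus $\mathcal N_{\nu_+}(\varepsilon)=O(\mathcal N_\nu(\varepsilon))$, and likewise for $\nu_-$. ∎
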